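\documentclass{amsart}
\usepackage{amssymb}
\newcommand{\re}{\mathbb{R}}
\newcommand{\cpx}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\hen}[1]{\langle #1\rangle}
\newcommand{\st}{\mathit{s.t.}}
\DeclareMathOperator{\Sper}{Sper}
\DeclareMathOperator{\Spec}{Spec}
\DeclareMathOperator{\cont}{cont}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{exm}[theorem]{Example}
\newtheorem{alg}[theorem]{Algorithm}
\numberwithin{equation}{section}

\begin{document}

\title[Quantifier Elimination for Polynomial Extensions]
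{Quantifier Elimination for Polynomial Extensions in Bilevel Polynomial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Exchange methods for bilevel polynomial optimization obtain their cuts from polynomial extensions. These are polynomial selections of a set-valued map, and their degrees cannot be bounded by the degrees of the data. We prove that the quantifier ``there exists a polynomial selection'' can nevertheless be eliminated. In every semialgebraic family of maps with closed convex values and bounded domains, the parameters that admit a polynomial selection form a semialgebraic set, and an algorithm computes this set. No continuity or constraint qualification is assumed. The statement is false without convexity, and false without boundedness. For bounded bilevel problems with convex lower level feasible sets, it follows that the set left by all polynomial cuts is semialgebraic and computable. A main tool is a local-global principle for convex semialgebraic sets over real function fields.
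\end{abstract}

\maketitle

\section{Introduction}

We study bilevel optimization problems
\begin{equation}\label{bop}
\left\{\begin{array}{rl}
F^*:=\inf\limits_{x\in\re^n,\,y\in\re^p} & F(x,y)\\
\st & h_j(x,y)\ge 0\ (j\in\mc{I}_1),\\
& y\in S(x):=\arg\min\{f(x,z): z\in Z(x)\},
\end{array}\right.
\end{equation}
where $Z(x):=\{z\in\re^p: g_j(x,z)\ge0\ (j\in\mc{I}_2)\}$ and all functions are polynomials. An equation counts as two inequalities. Let $\mc{F}$ be the feasible set of \eqref{bop}, and let
\[
\mc{U}:=\{(x,y): h_j(x,y)\ge0\ (j\in\mc{I}_1),\ y\in Z(x)\}.
\]

Nie, Wang, Ye and Zhong \cite{NWYZ} solve \eqref{bop} by an exchange method. They start from a closed semialgebraic set $\mc{U}_0$ with $\mc{F}\subseteq\mc{U}_0\subseteq\mc{U}$, obtained from the lower level KKT conditions. They then add cuts
\begin{equation}\label{cut}
f(x,q(x,y))\ge f(x,y),
\end{equation}
where $q$ is a polynomial map such that
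\begin{equation}\label{feas}
q(x,y)\in Z(x)\quad\text{for all }(x,y)\in\mc{U}.
\end{equation}
If also $q(\hat x,\hat y)=\hat z$, then $q$ is called a \emph{polynomial extension} of $\hat z$ at $(\hat x,\hat y)$. Their Assumption~3.2 requires an extension for every $(\hat x,\hat y)\in\mc{U}_0$ and every $\hat z\in S(\hat x)$. The same device is used for generalized Nash equilibria \cite{NTZ} and generalized semi-infinite programs \cite{HN,HNZ}. Formulas are known for boxes, simplices and annuli \cite{NWYZ}, and interpolation works on finite sets \cite{NTZ}. In other cases one fixes a degree and searches, and a failed search proves nothing about higher degrees. How to recognize existence is asked in \cite{NYZ}, already for linear constraints.

This is an instance of a basic question. Given convex sets $Z(x)$ that depend semialgebraically on $x\in X$, when is there a \emph{polynomial selection}, that is, a polynomial map $q$ with $q(x)\in Z(x)$ for all $x\in X$? Three cases are classical. If $X$ is compact and the graph is open with nonempty fibers, the Weierstrass theorem gives a selection. For linear equations, Hermann's degree bounds \cite{Her} reduce the question to linear algebra. For sign conditions on a single polynomial, it is the separation problem for semialgebraic sets, which Acquistapace, Andradas and Broglia proved to be decidable \cite{AAB}. That is the closest earlier result we know in the literature. Selections of class $C^m$ are studied in \cite{FL,LO}, but even an analytic selection need not give a polynomial one.

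\subsection*{Contributions}
We answer the question for arbitrary families of convex constraints.

\begin{theorem}\label{thm:main}
Let $X_a\subseteq\re^n$ and $Z_a(x)\subseteq\re^p$, for $a\in\re^m$ and $x\in X_a$, be semialgebraic families defined over $\Q$. Assume that every $Z_a(x)$ is closed and convex.
\begin{itemize}
\item[(i)] If every $X_a$ is bounded, then the set
\[
\big\{a\in\re^m:\ \exists\, q\in\re[x]^p\ \ \forall x\in X_a\ \ q(x)\in Z_a(x)\big\}
\]
is semialgebraic. An algorithm computes a quantifier-free description of it over $\Q$.
\item[(ii)] The same holds, without boundedness, if $q$ ranges over rational maps whose denominators are positive on $X_a$.
\end{itemize}
\end{theorem}

For a fixed degree of $q$ this is Tarski's theorem. But the necessary degree is in general unbounded as $a$ varies (Example~\ref{ex:degree}), so Tarski's theorem only gives a countable union of semialgebraic sets. Theorem~\ref{thm:main} also says more than that each instance is decidable. Finitely many sign tests settle all instances of a given format, and one may go on to quantify or optimize over the instances. If convexity or boundedness is dropped in (i), the set of parameters can be $\Z$ or $\N$ (Examples~\ref{ex:nonconvex} and~\ref{ex:unbounded}).

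This uniformity lets us treat all cuts at once. Let $\mc{X}$ be the set of triples $(\hat x,\hat y,\hat z)\in\mc{U}\times\re^p$ that have a polynomial extension. Let $\mc{U}_\infty$ be the set of points of $\mc{U}_0$ that satisfy \eqref{cut} for every polynomial map with \eqref{feas}. Let $F^{\rm cut}$ be the supremum of the lower bounds that finitely many such cuts can give.

\begin{theorem}\label{thm:bilevel}
Assume that \eqref{bop} and $\mc{U}_0$ are defined over $\Q$, that $\mc{U}$ is bounded, and that each $Z(x)$ is convex. Then $\mc{X}$ and $\mc{U}_\infty$ are semialgebraic, $F^{\rm cut}$ is algebraic or $+\infty$, and all three are computable. In particular, one can decide whether \cite[Assumption~3.2]{NWYZ} holds and whether $F^{\rm cut}=F^*$. For fixed dimensions, degrees and numbers of constraints, each of these two properties is a computable semialgebraic condition on the real coefficients.
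\end{theorem}

No convexity of $f$ or $F$ is needed here.

To prove Theorem~\ref{thm:main}, we give an algorithm that stops even when $a$ lies in a non-archimedean real closed field. A compactness argument then shows that it has finitely many branches. Over such fields the Weierstrass theorem fails, so the algorithm cannot simply search for $q$. It searches for a finite system of local solutions along the strata of a stratification. In parallel, it searches for a proof that there is no compatible system of power series solutions. The work is to show that one search succeeds. This rests on a local-global principle for convex sets over function fields (Theorem~\ref{thm:hasse}).

Several ideas come from earlier work. Theorem~\ref{thm:hasse} is modeled on the Br\"ocker--Prestel principle for weak isotropy of quadratic forms \cite{Bro,Pre}. Testing only geometric valuations is an idea of \cite{AAB}, and our passage to general valuations follows the method of Kuhlmann and Prestel \cite{KP}. Definition~\ref{def:adm} resembles the condition on divisors in Denef's work on fibrations \cite{Den19}. Absorbing an error by a large multiple of one solution is the order unit technique of \cite{BSS}.

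Section~\ref{sec:pre} collects background. Section~\ref{sec:field} treats convex sets over function fields. Section~\ref{sec:alg} gives the algorithm and its analysis. Section~\ref{sec:app} proves the two theorems above and presents examples. Section~\ref{sec:con} lists some open questions.

\section{Preliminaries}\label{sec:pre}

\subsection*{Notation}
The letters $R$ and $\F$ denote real closed fields, and $R$ is the ground field. A \emph{function field} is a finitely generated extension of $R$. A field is \emph{real} if it has an ordering. For a prime $\fp$ of a ring $A$, we write $\kappa(\fp)$ for the residue field and $A^h_\fp$ for the henselization of $A_\fp$. The real spectrum $\Sper A$ carries the constructible topology, in which it is compact. We use \cite{BCR} for real algebra and \cite{Mat} for commutative algebra.

\subsection{Semialgebraic sets over rings}
A \emph{set over} a $\Q$-algebra $A$ is a formula $Z$ in the language of ordered fields, with free variables $z_1,\dots,z_p$ and parameters from $A$. Each homomorphism $A\to\F$ gives a set $Z(\F)\subseteq\F^p$. For any $A$-algebra $B$, put
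\[
Z(B):=\{z\in B^p:\ \alpha(z)\in Z(\F)\text{ for all }\F\text{ and all }\alpha:B\to\F\}.
\]
For $A=B=\re[x]$ this is the set of polynomial selections. We call $Z$ open, closed, convex, or a convex cone if every $Z(\F)$ is so. Cones contain $0$. The interior $Z^\circ$ and the closure $\overline Z$ are again sets over $A$. We use three facts.

\begin{itemize}
\item[(S1)] The condition $z\in Z(B)$ is an enumerable disjunction of statements of the following form: a finite system of polynomial equations over $A$, in $z$ and auxiliary unknowns, is solvable in $B$. This is the formal Positivstellensatz \cite[\S4.4]{BCR}.

\item[(S2)] Let $Z$ be a set over a field $k$, and let $\nu\ge1$. There are a smooth $k$-variety $Y$, possibly disconnected, and a morphism $\pi:Y\to\mathbb{A}^p$ with $\pi(Y(L))\subseteq Z(L)$ for all fields $L\supseteq k$. Equality holds if every sum of squares in $L$ is a sum of $\nu$ squares.

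\item[(S3)] If $Z$ is a convex cone over a field $L$, then $Z^\circ(L)\neq\emptyset$ if and only if $Z(L)$ spans $L^p$.
\end{itemize}

For (S2), write the complement of $Z$ as a finite union of systems $f=0$, $g_1>0,\dots,g_s>0$. A point $z\in L^p$ satisfies such a system in no ordering exactly when $f(z)\ne0$, or some $g_i(z)=0$, or $-1=\sum_I\sigma_I\prod_{i\in I}g_i(z)$ with sums of squares $\sigma_I$. With $\nu$ squares in each $\sigma_I$, these conditions define a constructible set, which we split into smooth pieces. For (S3), the sum of a basis contained in $Z(L)$ lies in $Z^\circ(L)$. Conversely, if $z\in Z^\circ(L)$, compactness of $\Sper L$ gives $\epsilon\in L^\times$ such that $z+\epsilon e\in Z(L)$ for every standard unit vector $e$.

\subsection{Valued fields and power series}\label{ssc:val}
All valuations are trivial on $R$, so residue fields have characteristic zero. A valuation of a function field is \emph{divisorial} if it is the order along a prime divisor of a normal model. An ordering is \emph{compatible} with a valuation if the valuation ring is convex. The following facts are standard \cite{EP}. Orderings of the residue field lift to compatible orderings. Compatible orderings extend to the henselization. Every ordering of a henselian field is compatible. A valued field of rank one is dense in its henselization. Also, if $b$ is a continuous semialgebraic function over $R$ and $x$ has residue $\bar x$, then in every compatible ordering $b(x)$ has residue $b(\bar x)$.

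\begin{lemma}\label{lem:ake}
Let $K$ be a valued field whose value group $\Gamma$ is a nonzero subgroup of $\re$. Let $K_1,K_2$ be henselian valued extensions of $K$, and let $\Gamma_1$ be the value group of $K_1$. Assume:
\begin{itemize}
\item[(a)] the residue field of $K_1$ is, over that of $K$, the residue field of $K_2$ or an ultrapower of it;
\item[(b)] either $\Gamma$ is dense in $\re$ and $\Gamma_1/\Gamma$ is torsion free, or $\Gamma$ is generated by the least positive element of $\Gamma_1$.
\end{itemize}
Then every $K$-variety with a $K_1$-point has a $K_2$-point.
\end{lemma}

\begin{proof}
In both cases $\Gamma_1/\Gamma$ is torsion free. We first show that $\Gamma$ is existentially closed in $\Gamma_1$. Finitely many elements of $\Gamma_1$ lie in a subgroup $\Gamma\oplus\Z\gamma_1\oplus\dots\oplus\Z\gamma_s$. So it suffices to solve in $\Gamma^s$ a finite system $\lambda_i(\gamma)>c_i$ satisfied by $\gamma$, where $c_i\in\Gamma$ and the $\lambda_i$ are nonzero integer linear forms. In the first case, Fourier--Motzkin elimination gives a real solution, and density gives one in $\Gamma^s$. In the second case $\Gamma$ is convex in $\Gamma_1$, so all $\lambda_i(\gamma)>0$. This homogeneous system has an integer solution, and a large multiple of it works.

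Hence the value group and residue field of $K_1$ embed, over those of $K$, into those of a sufficiently saturated elementary extension $K_2^*$ of $K_2$. For henselian fields of residue characteristic zero with $\Gamma_1/\Gamma$ torsion free, such embeddings lift to a $K$-embedding $K_1\to K_2^*$. This is the Ax--Kochen--Ershov embedding theorem; see \cite[Theorem~7.1]{Kuh}. The claim follows.
\end{proof}

We write $E((t^\Gamma))$ for the field of Hahn series. Its orderings correspond to pairs of an ordering of $E$ and a character $\Gamma\to\{\pm1\}$. We write $E\hen{u}$ for the ring of algebraic power series in $u=(u_1,\dots,u_r)$. The ring $\F\hen{u}$ consists of Nash germs, and $q\in Z(\F\hen{u})$ means that $q$ satisfies $Z$ at all small $u\in\F^r$ \cite[Chapter~8]{BCR}. We need two theorems on power series.

\begin{itemize}
\item \emph{Artin approximation} \cite{Art}. A solution in $E[[u]]$ of finitely many polynomial equations over $E\hen{u}$ agrees, to any given order, with a solution in $E\hen{u}$.
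\item \emph{Curve selection} \cite[Chapter~VII, \S4]{ABR}. Let $\alpha\in\Sper E[[u]]$ and $f_1,\dots,f_s\in E[[u]]$. There are a real closure $\F$ of $E$ and an arc $\gamma\in(t\F[[t]])^r$ such that each $f_i(\gamma(t))$, for $t>0$, has the sign of $f_i$ at $\alpha$.
\end{itemize}

\subsection{Algorithms with a sign oracle}
For $\alpha\in\Sper\Q[a_1,\dots,a_m]$, let $R_\alpha$ be the real closure of its ordered residue field. Each point of $\re^m$ defines such an $\alpha$, with $R_\alpha\subseteq\re$. An \emph{oracle algorithm} is a fixed Turing machine that may ask for the sign at $\alpha$ of any polynomial in $\Q[a]$. It can calculate in $R_\alpha$ and eliminate quantifiers \cite{BPR}. It can also factor polynomials over function fields, and compute Gr\"obner bases and primary decompositions \cite{GTZ,Rut}. Statements about enumeration over $R=R_\alpha$ refer to such machines.

\begin{lemma}\label{lem:oracle}
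Suppose an oracle algorithm stops with ``yes'' or ``no'' for every $\alpha$. Then the points of $\re^m$ with answer ``yes'' form a computable semialgebraic set over $\Q$.
\end{lemma}

\begin{proof}
A finished run asks finitely many questions. The $\alpha$ that produce this run therefore form a constructible set. These sets can be enumerated, and they cover $\Sper\Q[a]$. By compactness finitely many cover it, and Tarski's algorithm detects when this has happened. Take the union of those with answer ``yes''.
\end{proof}

\section{Convex sets over function fields}\label{sec:field}

The ground field $R$ may be non-archimedean. Fix $n$ and put $\nu:=2^n$.

\subsection{Weierstrass fields}
We replace the Weierstrass theorem by an axiom.

\begin{defi}
A real field $E\supseteq R$ is a \emph{Weierstrass field} if:
\begin{itemize}
\item[(W1)] every sum of squares in $E$ is a sum of $\nu$ squares;
\item[(W2)] for every continuous semialgebraic $b:R^s\to R$ that is constant outside a bounded set, every $\epsilon\in R_{>0}$ and every $x\in E^s$, there is $y\in E$ with $|y-b(x)|<\epsilon$ in all orderings of $E$.
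\end{itemize}
\end{defi}

By (S2), this is an enumerable list of first order axioms, with constants for the elements of $R$.

\begin{lemma}\label{lem:W}
{\rm(a)} If $R\subseteq\re$, every real function field of transcendence degree at most $n$ is a Weierstrass field.
{\rm(b)} A real residue field of a Weierstrass field is a Weierstrass field.
{\rm(c)} A henselian field whose residue field is a Weierstrass field is itself one.
\end{lemma}

\begin{proof}
(a) Pfister's theorem gives (W1) \cite[Chapter~XI]{Lam}. By the Stone--Weierstrass theorem, $b$ is a uniform limit of polynomials over $\Q$ in $1/(1+\|x\|^2)$ and $x_i/(1+\|x\|^2)$. The resulting inequality holds in every real closed extension of $R$, which gives (W2).

(b) Lift the data, apply the axioms with $\epsilon/2$, and take residues. The element $y$ is bounded by an element of $R$, so it lies in the valuation ring. If a sum of squares lies in the valuation ring, so do its terms, because the residue field is real.

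(c) A nonzero sum of squares is a square times a unit whose residue is a sum of squares. Units with residue $1$ are squares. This gives (W1). In (W2), if some $x_i$ lies outside the valuation ring, take for $y$ the value of $b$ at infinity. Otherwise lift a solution from the residue field.
\end{proof}

\subsection{A local-global principle}

\begin{theorem}\label{thm:hasse}
Let $Z$ be an open convex set over a function field $k$. Assume:
\begin{itemize}
\item[(a)] $Z(\F)\ne\emptyset$ for every real closed $\F\supseteq k$;
\item[(b)] $Z(K)\ne\emptyset$ for every divisorial valuation $v$ of $k$ and every henselian extension $K$ of $(k,v)$ whose residue field is a Weierstrass field.
\end{itemize}
Then $Z(E)\ne\emptyset$ for every Weierstrass field $E\supseteq k$.
\end{theorem}

\begin{proof}
Take $Y$ from (S2) and a smooth compactification $\overline Y$ \cite{Hir}. Choose a smooth algebra $A=R[x_1,\dots,x_d]$ with fraction field $k$, and let $U\subseteq R^d$ be its set of $R$-points. After inverting an element of $A$, we may assume the following. All data are defined over $A$. The scheme $\overline Y$ is smooth and proper over $A$, and $Y$ is dense in each fiber. For every $A\to\F$, the set $Z(\F)$ is open, convex, nonempty, and contains $\pi(Y(\F))$. Finally, by Hardt's triviality theorem \cite[\S9.3]{BCR}, the graph of $Z$ is open in $U\times R^p$.

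Let $\delta(x,z)$ be the distance from $(x,z)$ to the complement of this graph in $U\times R^p$, truncated at $1$. Put $\beta:=2+\|x\|^2\in A$.

\smallskip\noindent
\emph{Step 1: valuations of rank one.} Let $K$ be a henselian field of rank one whose residue field $E'$ is a Weierstrass field. Let $A\to K$ be an $R$-homomorphism whose image is not contained in the valuation ring. We claim that $Y(K)\ne\emptyset$.

Let $\fq$ be the kernel, and let $w$ be the induced valuation of $k_1:=\kappa(\fq)$. Its value group $\Gamma\subseteq\re$ is nonzero. Let $\Sigma\subseteq k_1^\times$ be finite. Choose a smooth projective model of $k_1$ on which the elements of $\Sigma$ are morphisms to $\mathbb{P}^1$ and their divisors together have simple normal crossings. The local ring at the center of $w$ has regular parameters $u_1,\dots,u_r$, with $r\ge1$, such that for each $e\in\Sigma$ one of $e,1/e$ is a unit times a monomial. If $\Gamma$ is cyclic, include in $\Sigma$ a fixed element of least positive value. It is a unit times one parameter, which we number $u_r$.

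The residue field of this local ring lies in $E'$. Completing it, and then completing the regular local ring $A_\fq$, gives embeddings
\[
k_1\subseteq K_\Sigma:=E'((u_r))\cdots((u_1)),\qquad
k\subseteq K_\Sigma((u_s'))\cdots((u_1')),\quad s\ge0.
\]
On the last field, the order in the outermost variable is a henselian valuation. It is divisorial on $k$. This field and its residue field are Weierstrass fields by Lemma~\ref{lem:W}(c). So $Y$ has a point in it, by (b) and (S2). Properness then gives $\overline Y(K_\Sigma)\ne\emptyset$.

Give $K_\Sigma$ the lexicographic valuation $v_\Sigma$, with value group $\Z^r$ and residue field $E'$. Let $K_1$ be the ultraproduct of the $K_\Sigma$, for an ultrafilter containing all sets $\{\Sigma:\Sigma\supseteq\Sigma_0\}$. Then $\overline Y(K_1)\ne\emptyset$. For $e\in\Sigma$, the values $v_\Sigma(e)$ and $w(e)$ have the same sign, and the two residues agree if the values vanish. So $K_1$ is a henselian extension of $(k_1,w)$ whose residue field is an ultrapower of $E'$.

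The homomorphism $\Z^r\to\Gamma$ with $v_\Sigma(u_i)\mapsto w(u_i)$ sends $v_\Sigma(e)$ to $w(e)$. Thus an element of $\Gamma$ that is divisible by an integer in the value group of $K_1$ is so in $\Gamma$. In the cyclic case, the generator of $\Gamma$ remains the least positive value. Lemma~\ref{lem:ake} gives $\overline Y(K)\neq\emptyset$. By the implicit function theorem over $K$, this smooth point can be moved into the dense open subset $Y$. The claim is proved.

\smallskip\noindent
\emph{Step 2: a solution near infinity.} Let $P$ be an ordering of $E$ in which $\beta$ exceeds all of $R$. It defines valuation rings
\[
\mc{O}':=\{f:|f|^M\le\beta\text{ for all }M\in\N\}\ \subseteq\
\mc{O}:=\{f:|f|\le\beta^M\text{ for some }M\in\N\}
\]
of $E$, with $A\subseteq\mc{O}$. Let $\fm'$ be the maximal ideal of $\mc{O}'$. Let $\Omega_P$ be the set of orderings of $E$ in which $|f|<\beta$ for all $f\in\fm'$. For $f\in\fm'$ we have $\beta f^M\in\fm'$ for some $M$, so $|f|<1$ on $\Omega_P$. Hence the orderings in $\Omega_P$ are compatible with $\mc{O}'$ and $\mc{O}$.

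On the residue field $\bar E$ of $\mc{O}$, the ring $\mc{O}'$ induces a valuation of rank one, in which $\beta$ has negative value. Its residue field is a Weierstrass field by Lemma~\ref{lem:W}(b). Step~1 gives a point $z\in Z(\bar E^h)$ over the henselization. By compactness, there is $M$ with $\delta(x,z)>\beta^{-M}$ in all orderings of $\bar E^h$. By density we may take $z\in\bar E^p$, after increasing $M$. Lift $z$ to $q\in\mc{O}^p$, and replace $q$ by $q/(1+\beta^{-2M'}\|q\|^2)$ with $M'$ large. For a larger $M$ we obtain
\[
\|q\|\le\beta^M\ \text{ in all orderings of }E,\qquad
\delta(x,q)>\beta^{-M}\ \text{ on }\Omega_P.
\]
By compactness, there is a finite set $T\subseteq\fm'$ such that the second inequality holds wherever $|f|<\beta$ for all $f\in T$.

The conditions $|f|\le1$ $(f\in T)$ define a neighborhood of $P$. By compactness again, finitely many such neighborhoods cover all orderings with $\beta\ge\rho$, for some $\rho\in R$ with $\rho\ge2$. Denote their data by $q_j,T_j$ for $j=1,\dots,s$. Choose a common $M$ with $|T_j|\le M$, and put
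\[
t_j:=\prod_{f\in T_j}(1+f^{2N})^{-1},\qquad
q_\infty:=\sum_j t_jq_j\Big/\sum_j t_j.
\]
(If $s=0$, put $q_\infty:=0$.) Fix an ordering with $\beta\ge\rho$. Some $t_j$ is at least $2^{-M}$. Each index with $\delta(x,q_j)\le\beta^{-M}$ has $t_j\le\beta^{-2N}$. For large $N$, deleting these indices changes the weighted average by at most $2^{M+1}s\beta^{M-2N}\le\beta^{-M}/2$. By convexity, $Z$ contains the ball of radius $\beta^{-M}/2$ about $q_\infty$. Also, $\|q_\infty\|\le\beta^M$ in all orderings.

\smallskip\noindent
\emph{Step 3: the bounded part.} The set $U_0:=\{x\in U:\beta\le2\rho\}$ is closed and bounded. For small $\epsilon\in R_{>0}$, every fiber of $Z$ over $U_0$ contains a closed ball of radius $2\epsilon$. This holds over $\re$ by compactness, hence over $R$ by Tarski's principle. The centers of such balls form an open set with convex fibers. A lower semicontinuous semialgebraic map on a closed set, with nonempty closed convex values, has a continuous semialgebraic selection \cite{AT}. Apply this to the closures of those fibers. Extend the selection to a continuous semialgebraic map on $R^d$ with bounded support, and use (W2). We get $q_0\in E^p$ and $c\in R$ such that $\|q_0\|\le c$ in all orderings, and $Z$ contains the ball of radius $\epsilon$ about $q_0$ wherever $\beta\le2\rho$.

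Let $\eta\in R_{>0}$. By (W2) there is $y\in E$ with $|y|<\eta$ where $\beta\le\rho$, and $|y|>1/\eta$ where $\beta\ge2\rho$. Put
\[
q:=\frac{q_0+y^2\beta^{2M}q_\infty}{1+y^2\beta^{2M}}.
\]
Where $\beta\le\rho$, we have $\|q-q_0\|\le\eta^2\rho^{2M}(c+\rho^M)$. Where $\beta\ge2\rho$, we have $\|q-q_\infty\|\le\eta^2(c+1)\beta^{-M}$. In between, $q$ is a convex combination of two points of $Z$. So $q\in Z(E)$ for small $\eta$.
\end{proof}

For $R=\re$ and real $k$, we may take $E=k$ by Lemma~\ref{lem:W}(a). This gives the following statement, which is trivial for nonreal $k$.

\begin{cor}
An open convex set over a finitely generated extension $k$ of $\re$ has a point over $k$ if and only if it has points over all real closures of $k$ and over the henselizations at all divisorial valuations.
\end{cor}

\subsection{Admissible extensions}
Next we describe the extensions of $k$ in which a solution of a convex problem is as good as a solution in all Weierstrass fields. The definition is by induction on the transcendence degree of $k$.

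\begin{defi}\label{def:adm}
An extension $L$ of a function field $k$ is \emph{admissible} if:
\begin{itemize}
\item[(A1)] $k$ is algebraically closed in $L$, and every ordering of $k$ extends to $L$;
\item[(A2)] every divisorial valuation $v$ of $k$ extends to a valuation of $L$ with the following properties. The residue extension is admissible. A uniformizer $t$ of $v$ has the least positive value, and $t$ lies in a subgroup of $L^\times$ that maps isomorphically onto the value group.
\end{itemize}
\end{defi}

The trivial extension is admissible. By (A1), $L$ is linearly disjoint from every algebraic extension of $k$.

Admissibility can be enforced by an enumerable many-sorted first order theory that has the trivial extension as a model. For (A1), say that no irreducible polynomial of degree at least two over $k$ has a root. Say also that $\sum c_iy_i^2\ne-1$ whenever the $c_i\in k$ are positive in a common ordering. For (A2), enumerate the pairs $(A_0,t)$, where $A_0$ is a finitely generated $R$-algebra with fraction field $k$ and $t$ is a prime element. Every divisorial valuation arises from such a pair. For each pair, add predicates for the valuation ring and the subgroup, and a sort for the residue field. Then repeat the construction on that sort.

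The next lemma replaces power series coefficients by constants. In it, $\Lambda(E)$ stands either for $E((t^\Gamma))$, with $\Gamma$ fixed, or for $E\hen{u}$.

\begin{lemma}\label{lem:freeze}
Let $\kappa$ be algebraically closed in a field $\ell$. Let $Z$ be a convex cone over $\Lambda(\kappa)$, and let $c\in\Lambda(\kappa)^{p\times m}$. Suppose $cb\in Z(\Lambda(\ell))$, where $b\in\Lambda(\ell)^m$ has no negative exponents and the entries of its constant term $\bar b$ are linearly independent over $\kappa$. Then there is a convex cone $W$ over $\kappa$ such that
\[
\bar b\in\overline W(\ell),\qquad c\,W(E)\subseteq Z(\Lambda(E))\quad\text{for all fields }E\supseteq\kappa.
\]
\end{lemma}

\begin{proof}
Put $W(\F):=\{y\in\F^m: cy\in Z(\Lambda(\F))\}$. For Nash germs, this is a first order condition over $\kappa$. For Hahn series, it depends on the signs of finitely many series $\sum_\gamma g_\gamma(y)t^\gamma$, with $g_\gamma\in\kappa[y]$ of bounded degree. The leading exponent at any $y$ is one of the finitely many $\gamma$ for which $g_\gamma$ is not a linear combination of earlier coefficients. So the condition is again first order. Every point of $\Sper\Lambda(E)$ extends to $\Lambda(\F)$ for a real closure $\F$ of $E$. This gives the inclusion.

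Fix an ordering of $\ell$, and let $\F_0$ be the corresponding real closure of $\kappa$. We construct order preserving $\kappa$-embeddings $\iota_1,\dots,\iota_m:\ell\to\F$ such that the $\iota_j(\bar b)$ are linearly independent. Suppose fewer than $m$ have been found. Their vectors lie in a linear hyperplane $\Pi\subset\F^m$. No formula over $\kappa$ satisfied by $\bar b$ defines a subset of $\Pi$. Otherwise, by Tarski's principle, it would define a subset of a linear hyperplane over $\F_0$, and the entries of $\bar b$ would be dependent over $\F_0$, hence over $\kappa$. So the compactness theorem gives a further embedding, into a real closed extension of $\F$, that sends $\bar b$ outside $\Pi$.

Let $y\in\F^m$ be a combination of the $\iota_j(\bar b)$ with positive coefficients. Then $y=\sum_j\mu_j\iota_j(b)$, where the $\mu_j\in\Lambda(\F)$ have no negative exponents and have positive constant terms. They are squares, so $y\in W(\F)$. Hence $\iota_1(\bar b)\in\overline W(\F)$. As the ordering was arbitrary, $\bar b\in\overline W(\ell)$.
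\end{proof}

\begin{theorem}\label{thm:descent}
Let $L/k$ be admissible, and let $Z$ be a convex cone over $k$. Suppose some $z\in Z(L)$ has entries that are linearly independent over $k$. Then $Z^\circ(E)\ne\emptyset$ for every Weierstrass field $E\supseteq k$.
\end{theorem}

\begin{proof}
We use induction on the transcendence degree of $k$, and check the hypotheses of Theorem~\ref{thm:hasse} for $Z^\circ$.

Let $\F_0$ be a real closure of $k$. Its ordering extends to $L$. If $Z(\F_0)$ had no interior, a nonzero linear form over $\F_0$ would vanish on it, and hence at $z$. This contradicts linear disjointness. So (a) holds.

Let $v$ and $K$ be as in (b), and let $E'$ be the residue field of $K$. Extend $v$ to $L$ as in (A2), with residue extension $\ell/\kappa$ and value group $\Gamma$. Choose coefficient fields $\kappa\subseteq k^h$ and $\ell\subseteq L^h$ in the henselizations, with $R\subseteq\kappa\subseteq\ell$. Then $k^h$ is the henselization of $\kappa(t)$. The field $L^h$ is an immediate extension of the field generated by $\ell$ and the subgroup in (A2). In residue characteristic zero, maximal immediate extensions are unique \cite{Kap}. So we have embeddings
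\[
L^h\subseteq\ell((t^\Gamma)),\qquad k^h\subseteq K_0:=\kappa((t^\Gamma)).
\]

Since $K_0$ is maximally complete, each finite dimensional $K_0$-subspace of a valued extension has a valuation basis \cite[Chapter~12]{HHM}. Take such a basis $b_1,\dots,b_m$ for the span of the $z_i$, scaled to have value zero. The residues $\bar b_j$ are linearly independent over $\kappa$, and $z=cb$ with $c\in K_0^{p\times m}$. Take $W$ from Lemma~\ref{lem:freeze}. The convex cones $W$ and $\overline W$ have the same interior. By the induction hypothesis and (S3), $W(E')$ spans $(E')^m$. Thus, for $K_1:=E'((t^\Gamma))$, the span of $Z(K_1)$ contains the columns of $c$.

Let $K_2$ be the henselization of $E'(t)$ inside $K_1$. Suppose a nonzero row vector $\lambda$ over $K_2$ vanishes on $Z(K_2)$. By (S1) and Lemma~\ref{lem:ake}, with base field $K_2$, it vanishes on $Z(K_1)$. So $\lambda c=0$. By Lemma~\ref{lem:ake} again, $k^h$ is algebraically closed in $K_0$. A transcendence basis of $E'/\kappa$ is one of $K_2/k^h$, and it stays algebraically independent over $K_0$. Therefore $K_0$ and $K_2$ are linearly disjoint over $k^h$. Expanding $\lambda$ in a basis of $K_2/k^h$ gives a nonzero $\lambda'$ over $k^h$ with $\lambda'c=0$. Then $\lambda'z=0$, which contradicts the linear disjointness of $L$ and $k^h$.

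So $Z(K_2)$ spans $K_2^p$, and $Z^\circ(K_2)\neq\emptyset$. By (S1) and Lemma~\ref{lem:ake}, with base field $k$, we get $Z^\circ(K)\ne\emptyset$. This proves (b).
\end{proof}

\section{An elimination algorithm}\label{sec:alg}

In this section $A:=R[x_1,\dots,x_n]$ is the polynomial ring, $C$ is a closed convex cone over $A$ in $p$ variables, and $\fm$ is a maximal ideal of $A$. We study the statement
\begin{equation}\label{Q}
\text{there is }q\in C(A)\text{ with }q_1\notin\fm .
\end{equation}

\subsection{Formal solutions and certificates}
For each prime $\fp$ of $A$, choose regular parameters $u=(u_1,\dots,u_r)$ of $A_\fp$. Choose also $n-r$ coordinates that form a transcendence basis of $\kappa(\fp)$. Together they define a map that is \'etale at $\fp$. Solving for $x$ gives a tuple $x(u)$ of algebraic series, and identifies $A^h_\fp$ with $\kappa(\fp)\hen{u}$. We suppress the dependence of $u$ on $\fp$.

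\begin{defi}
A \emph{formal solution} assigns to each prime $\fp$ an admissible extension $\ell_\fp/\kappa(\fp)$ and a vector $q_\fp\in\ell_\fp[[u]]^p$, such that:
\begin{itemize}
\item[(F1)] $q_\fp\in C(\ell_\fp[[u]])$;
\item[(F2)] if $M\subseteq A^p$ is a $\fq$-primary submodule and $q_\fq\in M\ell_\fq[[u]]$, then $q_\fp\in M\ell_\fp[[u]]$ for all $\fp$;
\item[(F3)] the first entry of $q_\fm$ is a unit.
\end{itemize}
\end{defi}

\begin{lemma}\label{lem:theory}
One can enumerate a first order theory $\mc{T}$ with two properties. If \eqref{Q} holds, then $\mc{T}$ is consistent. If $\mc{T}$ is consistent, then a formal solution exists.
\end{lemma}

\begin{proof}
For each $\fp$, take the theory of admissible extensions of $\kappa(\fp)$, and add constants for the coefficients of $q_\fp$. Condition (F3) is one axiom. The hypothesis of (F2) is a finite linear system in the coefficients, since $M$ contains $\fq^NA^p$ for some $N$. By Krull's intersection theorem, the conclusion is a conjunction of such systems. So (F2) is an enumerable set of axioms.

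For $N\ge1$, consider the polynomial vectors $y(u)$ of degree at most $N$ such that
\begin{equation}\label{jet}
\operatorname{dist}\big(y(u),C(x(u))\big)\le\|u\|^N\quad\text{for all small }u,
\end{equation}
where $C(x)$ is the cone at the point $x$. They form a set over $\kappa(\fp)$. Add the axiom that the Taylor polynomial of $q_\fp$ of degree $N$ lifts to the variety that (S2) attaches to this set. This completes $\mc{T}$.

A vector $q$ as in \eqref{Q} gives a model with $\ell_\fp=\kappa(\fp)$ and $q_\fp=q$. Indeed, \eqref{jet} follows from Taylor's formula, and Pfister's bound holds in every $\kappa(\fp)$. Also, $q\in M\kappa(\fq)[[u]]$ implies $q\in M$ when $M$ is $\fq$-primary.

Conversely, suppose (F1) fails in a model. Curve selection gives an arc $\gamma$ over a real closure $\F$ of $\ell_\fp$ with $q_\fp(\gamma)\notin C(x(\gamma))$, in the field of Puiseux series over $\F$. By \eqref{jet}, the distance between the two is $O(t^N)$ for all $N$, so it is zero. This is impossible, since $C$ is closed.
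\end{proof}

A \emph{chart} consists of a prime $\fq_i$, an element $g_i\in A\setminus\fq_i$, an \'etale $A[1/g_i]$-algebra $A_i$ with $A_i/\fq_iA_i=(A/\fq_i)[1/g_i]$, and a submodule $H_i\subseteq A_i^p$. Its \emph{stratum} is $V_i:=\Spec\,(A/\fq_i)[1/g_i]$. A local $A$-algebra $D$ is \emph{centered} at the prime of $A$ below its maximal ideal. If $D$ is henselian and centered in $V_i$, there is exactly one $A$-homomorphism $A_i\to D$. So the module $H_iD\subseteq D^p$ is defined.

\begin{defi}
A \emph{certificate} is a finite list of charts whose strata cover $\Spec A$, such that:
\begin{itemize}
\item[(C1)] if $D$ is a henselian local $A$-algebra centered in $V_i$ whose residue field is a Weierstrass field, then $H_iD$ is generated by elements of $C(D)$;
\item[(C2)] for $i\ne j$ and $A_{ij}:=A_i\otimes_AA_j$, there is $g\in1+\fq_jA_{ij}$ with $gH_iA_{ij}\subseteq H_jA_{ij}$;
\item[(C3)] for some $i$ we have $\fq_i=\fm$, and some element of $H_i$ has first entry outside $\fm A_i$.
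\end{itemize}
\end{defi}

Certificates can be enumerated. All requirements except (C1) are checked by algebraic computation. The algebras $D$ in (C1) are the models of an enumerable first order theory. By (S1), the conclusion of (C1) is an enumerable disjunction of sentences. By the compactness and completeness theorems, (C1) holds if and only if a finite part of this disjunction is provable.

\subsection{The algorithm}

\begin{alg}\label{alg}
Given $C$ and $\fm$, set $N:=1$ and do the following.
\begin{itemize}
\item[Step 1] Examine the first $N$ formal proofs from $\mc{T}$. If one of them proves a contradiction, answer ``no'' and stop.
\item[Step 2] Run the enumeration of certificates for $N$ steps. If a certificate appears, answer ``yes'' and stop.
\item[Step 3] Let $N:=N+1$ and return to Step~1.
\end{itemize}
\end{alg}

\subsection{Termination and correctness}
We first need two facts on power series. Let $\ell/\kappa$ be a field extension. For $q\in\ell[[u]]^p$, let $\cont(q)$ be the $\kappa[[u]]$-module generated by the vectors $\lambda(q)$, where $\lambda:\ell\to\kappa$ runs over $\kappa$-linear maps, applied to each coefficient. For a submodule $M\subseteq\kappa[[u]]^p$, we have
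\begin{equation}\label{content}
q\in M\ell[[u]]\quad\Longleftrightarrow\quad\cont(q)\subseteq M.
\end{equation}
This is clear modulo each power of $(u)$, and Krull's theorem gives the rest.

\begin{lemma}\label{lem:series}
Let $\kappa\supseteq R$ be algebraically closed in $\ell$. Put $B:=\kappa\hen{u}$ and $B':=\ell[[u]]$.
\begin{itemize}
\item[(a)] Every $q\in\ell\hen{u}^p$ can be written as $q=cb$, where the columns of $c\in B^{p\times m}$ generate $\cont(q)$, and the entries of $b\in\ell\hen{u}^m$ have constant terms that are linearly independent over $\kappa$.
\item[(b)] If $K$ is a finite extension of the residue field of a prime of $B$, then $K\otimes_BB'$ is a domain.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The vector $q$ is defined by an \'etale system of equations over $T[u]$, for a finitely generated $\kappa$-algebra $T\subseteq\ell$ that contains all its coefficients. Its reduction modulo a maximal ideal of $T$ is algebraic over a finite extension of $\kappa(u)$. So $\lambda(q)\in B^p$ whenever $\lambda$ vanishes on a maximal ideal of $T$. By the Nullstellensatz, these $\lambda$ separate the elements of $T$. Hence their vectors $\lambda(q)$ generate $\cont(q)$ modulo every power of $(u)$, and therefore generate it. Let the columns of $c$ be a minimal generating set among them. By \eqref{content} and faithful flatness, $q=cb$ with $b\in\ell\hen{u}^m$. Since $\lambda(q)=c\lambda(b)$, minimality shows that the vectors $\lambda(\bar b)$ span $\kappa^m$. This is the claimed independence.

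(b) Let $D$ be the integral closure of the image of $B$ in $K$. As $B$ is excellent and henselian, $D$ is a normal local domain, finite over $B$. Its residue field remains a field after tensoring with $\ell$ over $\kappa$. So $D\otimes_BB'$ is local. It is normal, because $B\to B'$ is a regular homomorphism. Hence it is a domain, and so is its localization $K\otimes_BB'$.
\end{proof}

The next result is the reason that the algorithm stops.

\begin{prop}\label{prop:term}
For any real closed $R$, if a formal solution exists, then a certificate exists.
\end{prop}

\begin{proof}
We construct closed sets $\Spec A=T_1\supsetneq T_2\supsetneq\cdots$ and charts with $V_i=T_i\setminus T_{i+1}$. The process ends because $A$ is noetherian. With $G_j:=A_j^p/H_j$, each chart will satisfy
\begin{equation}\label{inv}
q_\fp\text{ maps to zero in }(G_j/\fq_j^NG_j)\otimes_A\ell_\fp[[u]],\quad\text{for all }\fp\text{ and all }N.
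\end{equation}
Suppose the charts $j<i$ are given and $T_i\ne\emptyset$. Let $\fq=\fq_i$ be the generic point of a component of $T_i$. Write $\kappa=\kappa(\fq)$, $\ell=\ell_\fq$, $B=A^h_\fq=\kappa\hen{u}$ and $B'=\ell[[u]]$.

\smallskip\noindent
\emph{Step 1: the earlier charts impose algebraic conditions.} For an $A$-algebra $D$, let $\mc{N}_j(D)$ be the module of vectors in $D^p$ whose image in $G_j\otimes_AD$ is killed by an element of $1+\fq_j(A_j\otimes_AD)$. Put $\mc{N}:=\bigcap_{j<i}\mc{N}_j(B)$, with $\mc{N}=B^p$ if $i=1$. By \eqref{inv} and Krull's theorem, $q_\fq\in\mc{N}_j(B')$. We claim that $\mc{N}_j(B')=\mc{N}_j(B)B'$. By flatness, this gives $q_\fq\in\mc{N}B'$.

Let $G$ be the quotient of $G_j\otimes_AB$ by the submodule of elements killed by some member of $1+\fq_j(A_j\otimes_AB)$. For every associated prime $\fP\subset A_j\otimes_AB$ of $G$, the ideal generated by $\fP$ and $\fq_j$ is proper. By Lemma~\ref{lem:series}(b) and flatness, $\fP$ generates a prime ideal of $A_j\otimes_AB'$. These are all the associated primes of $G\otimes_BB'$ \cite[Theorem~23.2]{Mat}. By faithful flatness, each of them still generates a proper ideal together with $\fq_j$. So no member of $1+\fq_j(A_j\otimes_AB')$ is a zero divisor on $G\otimes_BB'$. Therefore $\mc{N}_j(B')$ is the kernel of $(B')^p\to G\otimes_BB'$, which is $\mc{N}_j(B)B'$.

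\smallskip\noindent
\emph{Step 2: an algebraic module of solutions.} By (S1), the conditions $q_\fq\in C(B')$ and $q_\fq\in\mc{N}B'$ are witnessed by finitely many polynomial equations over $B$. For each $N$, Artin approximation gives
\[
q^{(N)}\in C(\ell\hen{u})\cap\mc{N}\ell\hen{u},\qquad q^{(N)}\equiv q_\fq\pmod{(u)^N}.
\]
Write $q^{(N)}=c^{(N)}b^{(N)}$ as in Lemma~\ref{lem:series}(a). By \eqref{content} and faithful flatness, the columns of $c^{(N)}$ lie in $\mc{N}$. Let $H'\subseteq\mc{N}$ be the $B$-module generated by the columns of all $c^{(N)}$. It is finitely generated, and Krull's theorem gives
\begin{equation}\label{inH}
q_\fq\in H'B'.
\end{equation}

Let $D$ be a henselian local $A$-algebra centered at $\fq$, whose residue field $E$ is a Weierstrass field. Then $D$ is a $B$-algebra. The image of $\kappa$ extends to a coefficient field $E\subseteq D$, so $B\to D$ extends to $E\hen{u}\to D$. Apply Lemma~\ref{lem:freeze} to $c^{(N)}b^{(N)}$, and Theorem~\ref{thm:descent} to the closure of the resulting cone $W$. They show that $W(E)$ spans its ambient space, and that $c^{(N)}W(E)\subseteq C(D)$. Hence $H'D$ is generated by elements of $C(D)$.

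\smallskip\noindent
\emph{Step 3: spreading out.} The ring $B$ is a direct limit of \'etale neighborhoods of $\fq$. So there is a chart with $H_iB=H'$. Since $H'\subseteq\mc{N}$, we may choose it so that (C2) holds for all $j<i$. We now multiply $g_i$ by further elements outside $\fq$, and localize $A_i$ accordingly.

Step~2 gives the conclusion of (C1) under the extra axioms that all elements of $A\setminus\fq$ are units in $D$. By the compactness theorem, finitely many of these axioms suffice. So we can arrange (C1).

By generic freeness \cite[Theorem~24.1]{Mat}, we can arrange that $\bigoplus_N\fq^NG_i/\fq^{N+1}G_i$ is free over $(A/\fq)[1/g_i]$. Then the kernel $M_N$ of $A^p\to G_i/\fq^NG_i$ is $\fq$-primary or is all of $A^p$. Also $M_NB=H'+\fq^NB^p$. By \eqref{inH} and (F2), every $q_\fp$ lies in $M_N\ell_\fp[[u]]$. This is \eqref{inv} for the new chart.

Finally, let $g_i$ vanish on the other components of $T_i$, and let $g_i\in\fm$ if $\fq\ne\fm$. Let $T_{i+1}$ be the zero set of $g_i$ in $T_i$. For $j>i$, the ideal $\fq_j$ contains the unit $g_i$ of $A_i$, so (C2) holds with $g=0$. The point $\fm$ is removed only when $\fq_i=\fm$. For this $i$, (F3) and \eqref{inH} give (C3).
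\end{proof}

It remains to turn a certificate into a polynomial. Let $H\subseteq A^p$ be the submodule generated by $C(A)$.

\begin{lemma}\label{lem:absorb}
Let $D=A^h_\fp$ and $q\in C(D)$. If $\fp^Nq\subseteq HD$ for some $N$, then $q\in HD$.
\end{lemma}

\begin{proof}
Let $\widetilde H:=\{h\in A_\fp^p:\fp^Nh\subseteq H_\fp\}$. By flatness, $q\in\widetilde HD$. As $\widetilde H/H_\fp$ has finite length, $\widetilde HD=\widetilde H+HD$. Choose generators $e_1,\dots,e_s\in C(A)$ of $H$, and put $e:=\sum e_l$. There are $h\in\widetilde H$ and $d_l\in D$ with $h=q+\sum d_le_l$. We must show that $h\in H_\fp$.

Let $\alpha:A_\fp\to\F$. We claim that $h+\tau e$ lies in $C$ at $\alpha$, for some $\tau\in A_\fp$. Suppose first that $|\alpha(f)|\ge1$ for some $f\in\fp A_\fp$. Write $f^Nh=\sum a_le_l$. Then $\tau=\sum(1+a_l^2)$ works. In the other case, the convex hull of $\alpha(A_\fp)$ in $\F$ is a henselian valuation ring $\mc{O}$, and $A_\fp\to\mc{O}$ is local. So $\alpha$ extends to $D\to\mc{O}$. We can then choose $\tau\in A_\fp$ with $\alpha(\tau)\ge|\alpha(d_l)|$ for all $l$, and this $\tau$ works.

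By compactness, finitely many $\tau_j$ suffice for all $\alpha$. For $\tau:=\sum(1+\tau_j^2)$ we get $h+\tau e\in C(A_\fp)$. By (S1), this vector lies in $C(A[1/g])$ for some $g\notin\fp$. Its product with a high even power of $g$ is polynomial and vanishes where $g$ does, so it lies in $C(A)$. Hence $h\in H_\fp$.
\end{proof}

\begin{prop}\label{prop:sound}
If $R\subseteq\re$ and a certificate exists, then \eqref{Q} holds.
\end{prop}

\begin{proof}
We prove that $H_iA^h_\fp\subseteq HA^h_\fp$ for $\fp\in V_i$, by induction on the height of $\fp$. For $\fp=\fm$, this inclusion and (C3) give \eqref{Q}.

Put $D:=A^h_\fp$. A nonmaximal prime $\fP$ of $D$ lies over a prime $\fp'\subsetneq\fp$, which belongs to some $V_j$. The henselization $D'$ of $D_\fP$ is an algebra over $A^h_{\fp'}$. By (C2) and induction,
\[
H_iD'\subseteq H_jD'\subseteq HD'.
\]
(For $j=i$, use the uniqueness of $A_i\to D'$ in place of (C2).) By faithful flatness, $H_iD_\fP\subseteq HD_\fP$. As this holds for all nonmaximal $\fP$, we have $\fp^NH_iD\subseteq HD$ for some $N$.

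If $\kappa(\fp)$ is real, then $H_iD$ is generated by elements of $C(D)$, by Lemma~\ref{lem:W}(a) and (C1). If not, $-1$ is a sum of squares in $D$, so $C(D)=D^p$ and the same is true. Lemma~\ref{lem:absorb} completes the induction.
\end{proof}

\begin{theorem}\label{thm:cone}
Let $C_a(x)\subseteq\re^p$, for $a\in\re^m$ and $x\in\re^n$, be a semialgebraic family of closed convex cones, defined over $\Q$. Then
\[
\big\{(a,\xi)\in\re^m\times\cpx^n:\ C_a\text{ has a polynomial selection }q\text{ with }q_1(\xi)\ne0\big\}
\]
is a computable semialgebraic set over $\Q$.
\end{theorem}

\begin{proof}
Treat $(a,\operatorname{Re}\xi,\operatorname{Im}\xi)$ as the parameters. For a point $\alpha$ of their real spectrum, run Algorithm~\ref{alg} over $R=R_\alpha$, with $\fm$ the kernel of evaluation at $\xi$. If $\mc{T}$ is inconsistent, a contradiction is provable. Otherwise a certificate exists, by Lemma~\ref{lem:theory} and Proposition~\ref{prop:term}. So the algorithm stops for every $\alpha$.

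For real parameters, its answer tells whether \eqref{Q} holds, by Lemma~\ref{lem:theory} and Proposition~\ref{prop:sound}. By Tarski's principle, applied in each degree, it does not matter whether the coefficients of $q$ lie in $R_\alpha$ or in $\re$. Now apply Lemma~\ref{lem:oracle}.
\end{proof}

\section{Applications and examples}\label{sec:app}

\subsection{Polynomial selections}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Discard the parameters for which some $Z_a(x)$ is empty; this is a semialgebraic condition. For $x\in X_a$, let $C_a(x)\subseteq\re^{1+p}$ be the closure of $\{(t,tz):t\ge0,\ z\in Z_a(x)\}$. For $t>0$, a vector $(t,y)$ lies in it exactly when $y/t\in Z_a(x)$. For $x\notin X_a$, put $C_a(x):=\re^{1+p}$. Let $J_a\subseteq\re[x]$ be the ideal generated by the first entries of all polynomial selections of $C_a$. By Theorem~\ref{thm:cone}, the complex zero sets of the $J_a$ form a computable semialgebraic family. So it suffices to prove:
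\begin{itemize}
\item[(i)] for bounded $X_a$, a polynomial selection exists if and only if $J_a$ has no zero in $\cpx^n$;
\item[(ii)] a rational selection with positive denominator exists if and only if $J_a$ has no zero in $X_a$.
\end{itemize}
Both conditions are clearly necessary. Choose selections $e_1,\dots,e_s$ of $C_a$ whose first entries generate $J_a$, and put $e=(t,y):=\sum e_l$. These first entries are nonnegative on $X_a$. If $J_a$ has no zero in $X_a$, then $t>0$ there, and $y/t$ proves (ii).

If $J_a$ has no complex zero, there are $b_l\in\re[x]$ such that $h:=\sum b_le_l$ has first entry $1$. Let $\mu>0$ bound all $|b_l|$ on the compact set $\overline{X_a}$. Then $t\ge1/\mu$ on this set. Choose a polynomial $\phi$ that is uniformly close to $1/t$ on it. The vector
\[
\phi e+(1-\phi t)h=\sum_l\big(\phi+(1-\phi t)b_l\big)e_l
\]
has first entry $1$, and the coefficients on the right are positive on $X_a$. Its remaining entries form a polynomial selection of $Z_a$.
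\end{proof}

One application concerns polynomial decision rules in robust optimization, which are usually optimized one degree at a time \cite{BIP}. Theorem~\ref{thm:main} and Tarski's theorem give the exact limit over all degrees.

\begin{cor}
Let $X\subseteq\re^n$ be a bounded semialgebraic set, and let $c(a)$ and $g_j(a,x,z)$ be polynomials, all defined over $\Q$. Assume each $g_j$ is concave in $z$. Then
\[
\inf\big\{c(a):\ a\in\re^m,\ q\in\re[x]^p,\ g_j(a,x,q(x))\ge0\text{ for all }j\text{ and all }x\in X\big\}
\]
is algebraic or infinite. One can compute it and decide whether it is attained.
\end{cor}

For $p=1$, Theorem~\ref{thm:cone} gives a version of the decidability theorem of \cite{AAB} for families. In a semialgebraic family of pairs of subsets of $\re^n$, the pairs that can be strictly separated by a polynomial form a computable semialgebraic set. Indeed, let the cones require $q\ge0$ on the first set and $q\le0$ on the second. Summing generators as above shows that strict separation is possible exactly when the selections have no common zero in either set.

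\subsection{Bilevel optimization}

\begin{proof}[Proof of Theorem~\ref{thm:bilevel}]
Apply Theorem~\ref{thm:main} with parameter $(\hat x,\hat y,\hat z)$ and domain $\mc{U}$. Use the set $Z(\hat x)\cap\{\hat z\}$ at the point $(\hat x,\hat y)$, and the set $Z(x)$ at every other point $(x,y)$. This computes $\mc{X}$. Then
\[
\mc{U}_\infty=\{(x,y)\in\mc{U}_0: f(x,z)\ge f(x,y)\text{ whenever }(x,y,z)\in\mc{X}\}
\]
is computed by ordinary quantifier elimination. Each cut is closed and $\mc{U}_0$ is compact. So $F^{\rm cut}$ is the minimum of $F$ on $\mc{U}_\infty$, or $+\infty$ if this set is empty. The two properties are now first order statements. For the last claim, add the coefficients to the parameters. The hypotheses on $\mc{U}$ and $Z(x)$ are themselves semialgebraic conditions on them.
\end{proof}

The equality $F^{\rm cut}=F^*$ can fail even for linear constraints and a constant lower level value function.

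\begin{exm}
Minimize $x_1^2+x_2^2+y_1$ over $x\in[-1,1]^2$ and $y\in S(x)$, where the lower level problem is
\[
\left\{\begin{array}{rl}
\min\limits_{z\in\re^2} & -z_1^2\\
\st & 0\le z_1\le1,\quad -1\le z_2\le1,\quad (x_1^2+x_2^2)z_2=x_1^3z_1.
\end{array}\right.
\]
Every lower level minimizer has $z_1=1$, so $F^*=1$. The point $(x,y)=(0,0)$ satisfies the KKT conditions with zero multipliers, so it lies in the set $\mc{U}_0$ of \cite{NWYZ}. If $q$ satisfies \eqref{feas}, then $x_1^2+x_2^2$ divides $q_1(x,0)$. Hence $q_1(0,0)=0$, and no cut removes this point. Thus $F^{\rm cut}=0$.
\end{exm}

\subsection{Sharpness}

\begin{exm}\label{ex:degree}
Let $X=[-1,1]$ and $Z_a(x)=\{z:|z-\sqrt{1+x^2}|\le a\}$. An analytic selection exists for all $a\ge0$, and a polynomial one exactly for $a>0$. The least degree tends to infinity as $a\downarrow0$, since otherwise a limit would make $\sqrt{1+x^2}$ a polynomial.
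\end{exm}

\begin{exm}\label{ex:nonconvex}
Convexity is needed. Following Denef \cite{Den78}, let $X=[-1,1]$, and require
\[
z_1^2-(x^2-1)z_2^2=1,\qquad z_2=a\ \text{ if }x=1.
\]
The polynomial solutions of the first equation are given by $z_1+z_2\sqrt{x^2-1}=\pm(x+\sqrt{x^2-1})^j$ with $j\in\Z$. They have $z_2(1)=\pm j$. So a polynomial selection exists exactly for $a\in\Z$.
\end{exm}

\begin{exm}\label{ex:unbounded}
Boundedness is needed. Let $(x,s)$ range over $\re^2$, and let the polyhedron $Z_a(x,s)\subseteq\re^4$ be given by
\begin{gather*}
z_3=z_0+sz_1+s^2z_2,\qquad xz_1=az_0,\qquad z_0=1\ \text{ if }x=1,\\
|z_0|,|z_1|\le1\ \text{ if }|x|\le\tfrac12,\qquad |z_3|\le1\ \text{ if }|x+s|\le\tfrac12.
\end{gather*}
A polynomial that is bounded on a strip is constant along it. So a polynomial selection has $z_0=\psi(x)$, $z_3=\psi(x+s)$ and $z_1=\psi'(x)$ for some polynomial $\psi$. Then $x\psi'=a\psi$ and $\psi(1)=1$, which forces $a\in\N=\{0,1,2,\dots\}$. Conversely, $\psi=x^a$ gives a selection for every $a\in\N$.
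\end{exm}

\section{Conclusions and discussions}\label{sec:con}

We have shown that the existence of a polynomial selection, of unrestricted degree, is a computable semialgebraic condition for closed convex constraints on bounded domains. For bounded bilevel problems with convex lower level feasible sets, this determines which polynomial extensions exist and which bound all polynomial cuts together can reach.

Algorithm~\ref{alg} is a search, and it is not meant for numerical use. Our proof gives no explicit bound on its running time or on the size of the formula it produces. Finding such bounds is a natural next problem. We also do not know whether the least degree of a selection is always bounded by a semialgebraic function of the parameters.

\end{document}
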